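# How many voters does the Young rule keep?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Young rule of judgment aggregation deletes as few voters as possible so that the majority judgments of the remaining voters are consistent. We ask what share of the electorate is guaranteed to survive. This share is $2^{-\Theta(m)}$ for the worst agenda with $m$ issues, and $2^{-\Theta(q)}$ for the classification of $q$ objects. Our main result is that for rankings of $q$ alternatives it is smaller than every exponential in $q$. For some $c>0$ and all sufficiently large $q$, there is a profile of at least $\exp(cq\sqrt{\ln q})$ voters in which every group of three or more voters has a majority cycle. In the other direction, a share $(q\cdot q!)^{-1/2}$ can always be kept; the exact order remains open. Finally, although the rule respects unanimity, for large $q$ it can rank first an alternative that all but four of superexponentially many voters rank last.

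## 1 Introduction

Majority voting on logically related issues may produce inconsistent judgments. One remedy is to apply majority voting to a largest group of voters for which the problem does not arise. This is the Young rule of judgment aggregation, introduced in [5] by analogy with Young's voting rule [13]. In the taxonomy of Lang, Pigozzi, Slavkovik, van der Torre and Vesic [6], it is majority-preserving, monotonic and strongly unanimous, but not homogeneous.

The rule can be defended on the ground that the voters it keeps speak for the electorate. It is therefore natural to ask how many of them there are. The literature has concentrated on the complexity of finding them [2, 4, 10], and on the related problem of deleting voters to reach a restricted domain [1]. The closest extremal results concern the deletion of *alternatives*: Milans, Schreiber and West [7] bound the largest set of alternatives on which the majority relation of a given number of voters is acyclic. We are not aware of earlier work on the share of *voters* that must survive when the outcome is a ranking or a general judgment set.

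If only a winner among $q$ alternatives is needed, the answer is easily seen to be $2/q$. If a ranking is needed, independent copies of the Condorcet paradox show that the share can be exponentially small in $q$. Each copy uses up three alternatives, so one may expect that nothing worse can happen. We show that this is so for equivalence relations, which are also defined by a transitivity constraint on $\binom q2$ issues, and that it is false for rankings.

We make three contributions.

- We determine the guaranteed share, up to a constant factor in the exponent, for the worst agenda with $m$ issues and for equivalence relations.
- For all large $q$, we construct a profile of at least $\exp(cq\sqrt{\ln q})$ rankings from which the rule keeps only two voters. We also show that no such profile has more than $2\sqrt{q\cdot q!}$ voters. The logarithms of these bounds differ by a factor of order $\sqrt{\ln q}$, and we do not close this gap.
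- We show that, on rankings of many alternatives, the unanimity property established in [6] tolerates almost no dissent.

The construction draws on familiar ideas: nontransitive dice [12], Reed–Solomon codes [9], and the entropy increment argument used in regularity lemmas [11].

Section 2 contains the definitions and Section 3 the elementary bounds. The main result is proved in Section 4. Section 5 deals with unanimity, and Section 6 collects the results.

## 2 Preliminaries

We use the framework of [6]. An *agenda* $\mathcal A$ consists of finitely many *issues* $\{\varphi,\neg\varphi\}$, together with a notion of consistency. A judgment set is *rational* if it is consistent and contains one judgment from each issue. A *profile* $P$ is a nonempty finite sequence of rational judgment sets, one for each voter. A *subprofile* $Q\subseteq P$ is the restriction of $P$ to a nonempty set of voters.

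The set $m(Q)$ consists of the judgments accepted by a strict majority of $Q$. We call $Q$ *majority-consistent* if $m(Q)$ is consistent. Equivalently, there is a rational judgment set each of whose members is accepted by at least half of $Q$. In particular, one or two voters always form a majority-consistent subprofile.

**Definition 1 (Young rule).** Let $\kappa(P)$ be the largest size of a majority-consistent subprofile of $P$. The outcome $\mathrm Y(P)$ is the set of rational judgment sets that contain $m(Q)$ for some majority-consistent $Q\subseteq P$ with $|Q|=\kappa(P)$.

**Definition 2 (Young share).** The *Young share* of $\mathcal A$ is $y(\mathcal A)=\inf_P \kappa(P)/|P|$, where $P$ ranges over all profiles for $\mathcal A$.

We consider three agendas with one issue for each pair of $q\ge2$ alternatives. Their rational judgment sets are:

- for $\mathcal A_q^{Tr}$, the rankings (linear orders);
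- for $\mathcal A_q^{W}$, the tournaments in which some alternative beats all others;
- for $\mathcal A_q^{Eq}$, the equivalence relations.

For a profile $Q$ of rankings, let $n_Q(a,b)$ be the number of voters who prefer $a$ to $b$. The *margin* of $a$ over $b$ is
$$\operatorname{mg}_Q(a,b)=\frac{n_Q(a,b)-n_Q(b,a)}{|Q|}.$$
A *majority cycle* is a cycle of pairs with positive margins. Thus $Q$ is majority-consistent for $\mathcal A_q^{Tr}$ if and only if it has no majority cycle.

**Example 1.** We have $y(\mathcal A_q^W)=2/q$. Here a subprofile is majority-consistent when some alternative loses to no other by a strict majority. Among $n$ voters, some alternative is the top choice of $t\ge n/q$ voters. We can keep these voters and $\min(t,n-t)$ others, which gives at least $2n/q$ voters.

Conversely, take the $q$ cyclic shifts of one ranking. All voters but one place any given alternative below its cyclic predecessor. Hence no three or more of them are majority-consistent.

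We write $[k]=\{1,\dots,k\}$. Entropies use natural logarithms.

## 3 Elementary bounds

We begin with one lemma for each direction. The first uses the fact that ties do not count as inconsistencies.

**Lemma 1.** *Let $Q_1,Q_2\subseteq P$, and let $J$ be a rational judgment set each of whose members is accepted by all of $Q_1$ or by all of $Q_2$. Then $\kappa(P)\ge\min(|Q_1|,|Q_2|)$.*

*Proof.* Let $s$ be this minimum, and choose $s$ voters from each of $Q_1$ and $Q_2$. Their union has between $s$ and $2s$ voters, and each member of $J$ is accepted by at least $s$ of them. □

**Lemma 2.** *Let $\{\varphi_{i1},\varphi_{i2},\varphi_{i3}\}$, for $i\in[r]$, be inconsistent sets of judgments. Suppose that the voters of $P$ are the vectors $v\in[3]^r$, and that $v$ rejects $\varphi_{ij}$ if and only if $v_i=j$. Then $\kappa(P)/|P|\le(8/9)^{r/2}$.*

*Proof.* Let $J$ be a rational judgment set containing $m(Q)$. For each $i$, it rejects some $\varphi_{ij_i}$, so at least half of $Q$ has $v_i=j_i$. Hence $g(v)=|\{i: v_i=j_i\}|$ has mean at least $r/2$ on $Q$. By convexity, $|Q|\,2^{r/2}\le\sum_{v\in[3]^r}2^{g(v)}=4^r$. □

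**Proposition 1.** *Every agenda with $m$ issues has Young share at least $2^{-\lceil m/2\rceil-1}$. Some agenda with $m$ issues has Young share at most $(8/9)^{\lfloor m/3\rfloor/2}$.*

*Proof.* Split the issues into two parts of size at most $\lceil m/2\rceil$. Call a voter *rare* on a part if fewer than $2^{-\lceil m/2\rceil-1}|P|$ voters have her judgments on that part. Fewer than half of the voters are rare on each part, so some voter is rare on neither. Apply Lemma 1 to her judgment set.

For the second claim, apply Lemma 2 to $\lfloor m/3\rfloor$ triples $\{p_i,\,p_i',\,\neg(p_i\wedge p_i')\}$ on distinct variables, adding at most two unrelated issues. □

**Proposition 2.** $2^{1-q}\le y(\mathcal A_q^{Eq})\le(8/9)^{\lfloor q/3\rfloor/2}$.

*Proof.* As long as some judgment $a\sim b$ is accepted by more than half of the remaining voters but not by all, delete the voters who reject it. The pairs accepted by all remaining voters form an equivalence relation $J$, which becomes strictly coarser at every step. So there are at most $q-1$ steps, and each keeps more than half of the voters. At the end, every judgment of $J$, positive or negative, is accepted by at least half of the remaining voters.

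For the upper bound, apply Lemma 2 to the sets $\{a\sim b,\ b\sim c,\ a\not\sim c\}$ on disjoint triples of objects. □

**Proposition 3.** $y(\mathcal A_q^{Tr})\ge(q\cdot q!)^{-1/2}$.

*Proof.* Let $b\ge1$ be least with $b!\ge\sqrt{q!/q}$. Then both $b!$ and $q!/b!$ are at most $\sqrt{q\cdot q!}$.

Some group $Q_1$ of at least $|P|\,b!/q!$ voters agrees on the first $q-b$ positions of the ranking. Some group $Q_2$ of at least $|P|/b!$ voters agrees on the relative order of the $b$ alternatives that $Q_1$ places last. Apply Lemma 1 to the ranking obtained by concatenating these two orders. □

## 4 The preference agenda

Applied to disjoint Condorcet triples, Lemma 2 gives $y(\mathcal A_q^{Tr})\le(8/9)^{\lfloor q/3\rfloor/2}$. Our main result shows that the share is much smaller.

**Proposition 4.** *There is a constant $c>0$ such that, for every sufficiently large $q$, some profile of rankings of $q$ alternatives has at least $\exp(cq\sqrt{\ln q})$ voters and has a majority cycle in every subprofile of three or more voters.*

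**Corollary 1.** *For every sufficiently large $q$,*
$$(q\cdot q!)^{-1/2}\ \le\ y(\mathcal A_q^{Tr})\ \le\ 2\exp\big(-cq\sqrt{\ln q}\big).$$

Subprofiles of bounded size can be handled by choosing rankings at random. The difficulty lies with large subprofiles, for which we prove a statement with a uniform margin.

**Proposition 5.** *There are constants $c_1,\gamma>0$ and $s_0$ such that, for every sufficiently large $q$, some profile of rankings of $q$ alternatives has at least $\exp(c_1q\sqrt{\ln q})$ voters and the following property. For every subprofile $Q$ with $|Q|\ge s_0$, there are alternatives $a_0,a_1,a_2$ with $\operatorname{mg}_Q(a_s,a_{s+1})\ge\gamma$ for all $s\in\mathbb Z_3$.*

The idea is as follows. Each voter sorts the alternatives in $L$ rounds. In each round every alternative rolls a die, and the dice are nontransitive. The available joint rolls form a sparse random code, so a subprofile can remove the cyclic bias of a round only if many of its voters use the same few rolls. We then pass to alternatives that those rolls leave tied, and examine the next round. Almost every voter must at some round use a roll outside these few.

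This process reveals $O(L)$ digits of information about each alternative. Each face of each die therefore needs on the order of $L$ digits, and there is room for $L$ such rounds when $L^2$ is a small multiple of $\ln q$.

### 4.1 Small subprofiles

The following observation is used twice.

**Lemma 3.** *Let $\mathcal G$ be a family of nonempty subsets of a finite alphabet $\Sigma$. Suppose that every subset of $\Sigma$ containing no member of $\mathcal G$ has at most $\theta|\Sigma|$ letters. If $B\subseteq\Sigma^d$ has more than $\theta^d|\Sigma|^d$ words, then there are a word $p$ and a set $G\in\mathcal G$ such that $pz$ is a prefix of a word of $B$ for every $z\in G$.*

*Proof.* Otherwise each prefix of length less than $d$ has at most $\theta|\Sigma|$ one-letter continuations, and $|B|\le(\theta|\Sigma|)^d$. □

The next lemma is a crude pattern-avoidance count; compare the estimates for higher-dimensional permutations in [3].

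**Lemma 4.** *For each $s\ge3$ there is $\beta_s>0$ such that, for large $q$, a profile of $s$ independent uniformly random rankings of $q$ alternatives is majority-consistent with probability at most $q^{-\beta_sq}$.*

*Proof.* Index the voters by $\mathbb Z_s$. Give each alternative an independent uniform point of $[0,1)^s$, and let voter $j$ rank the alternatives by increasing $j$-th coordinate. The first $d=\lfloor\ln q/(s\ln s)\rfloor$ digits of a point in base $s$ form a word over $\Sigma=\mathbb Z_s^s$, and $|\Sigma|^d\le q$.

Let $\mathcal G$ consist of the single set $\{z^r:r\in\mathbb Z_s\}$, where $z^r_j=j+r$, and let $\theta=1-s^{-s}$. If more than $\theta^d|\Sigma|^d$ words occur, Lemma 3 gives alternatives $a_r$ with a common prefix followed by $z^r$. Voter $j$ prefers $a_r$ to $a_{r+1}$ unless $j+r\equiv s-1$, so these alternatives form a majority cycle.

If there is no cycle, all $q$ words therefore lie in one of at most $2^q$ sets of density at most $\theta^d$. This has probability at most $2^q\theta^{dq}$. □

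### 4.2 The construction

Fix the constants
$$k=10^9,\qquad \eta=k^{-3},\qquad \alpha=k^{-1/2},\qquad h=\lceil3\sqrt k\ln k\rceil+1,\qquad \rho=\frac{\eta^2}{2(h+3)}.$$
They satisfy
$$\frac{40h}{k}\le\frac14,\qquad 600\Big(\alpha+\frac3k\Big)\le\frac14,\qquad \eta\le\frac{\alpha}{2k},\qquad \eta+15\sqrt\eta\le\frac1{40k}. \tag{1}$$

**Alternatives.** For an integer $L$, put
$$T=(h+3)L,\qquad d=\lceil6(T\ln k+2)\rceil,\qquad I=[L]\times[k].$$
A *type* is a family $(t_e)_{e\in I}$ of strings in $\{0,1,2\}^d$. We compare strings lexicographically. The set $\mathcal T$ of types has size $3^{dkL}$. Choose the largest $L$ for which $|\mathcal T|\le\sqrt q$. Then $L=\Theta(\sqrt{\ln q})$, and we take $q$ so large that $L\ge k^3$.

Let $N\ge q/2$ be the largest multiple of $|\mathcal T|$ not exceeding $q$. Take a set $C$ of $N$ alternatives and assign a type $t(a)$ to each $a\in C$, using all types equally often. Every voter will put the other $q-N$ alternatives last, in a fixed order, and we ignore them from now on.

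**Symbols.** Choose a prime $R$ with $e^{\rho N}/2\le R\le e^{\rho N}$. For large $q$ we have $R>L$. A *symbol of level* $i\in[L]$ is a pair $(i,r)$ with $r\in\mathbb F_R$. Each symbol $x$ will carry a function $f_x:C\to[k]$, which represents one joint roll of the dice.

For a set $X$ of symbols, write $f_X=(f_x)_{x\in X}$ and
$$\Delta(X)=|X|\ln k-\operatorname{Ent}\big(f_X(a)\mid t(a)\big)\ \ge\ 0.$$
Here $\operatorname{Ent}$ denotes conditional entropy, and $a$ is uniform in $C$.

**Lemma 5.** *For large $q$, the functions $f_x$ can be chosen so that:*

*(a) for distinct symbols $x,x'$, we have $f_x(a)=f_{x'}(a)$ for at most $2N/k$ alternatives $a$;*

*(b) $\Delta(X)\le\eta^2L$ whenever $|X|\le T$.*

*Proof.* Choose all values independently and uniformly. By Hoeffding's inequality, (a) fails with probability at most $(LR)^2e^{-2N/k^2}=o(1)$.

For (b), fix $X$ and consider the table that counts the alternatives with each value of $(t,f_X)$. This table determines $\Delta(X)$. The number of choices of $f_X$ with a given table is a product of multinomial coefficients, and is at most $\exp(N\operatorname{Ent}(f_X\mid t))$. So a given table has probability at most $e^{-N\Delta(X)}$.

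Since $|\mathcal T|\le\sqrt q$ and $k^T=q^{o(1)}$, there are at most $(N+1)^{|\mathcal T|k^T}=e^{o(N)}$ tables. There are at most $(LR+1)^T\le\exp(\eta^2LN/2+o(N))$ sets $X$. Hence (b) fails with probability at most $\exp(-\eta^2LN/2+o(N))=o(1)$. □

Fix such functions. The *label* of $a$ at a symbol $x$ of level $i$ is
$$\ell_x(a)=\big(f_x(a),\ t_{(i,f_x(a))}(a)\big).$$
Labels are compared lexicographically.

**Voters.** There is one voter for each polynomial $v$ over $\mathbb F_R$ of degree less than $\lfloor L/(2h)\rfloor$. Her symbols are $x_i=(i,v(i))$ for $i\in[L]$. She ranks the alternatives by increasing lexicographic order of
$$\big(\ell_{x_1}(a),\dots,\ell_{x_L}(a)\big),$$
and breaks the remaining ties in a fixed way.

Two distinct voters share fewer than $L/(2h)$ symbols. The number of voters is $R^{\lfloor L/(2h)\rfloor}$, which is at least $\exp(c_1q\sqrt{\ln q})$ for some constant $c_1>0$.

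### 4.3 Large subprofiles

Put $s_0=2h/\eta$ and $\gamma=1/(40k)$. Throughout this subsection, $Q$ is a fixed subprofile with $|Q|\ge s_0$.

We first set aside the symbols that dominate their level. We define sets $H_1,\dots,H_L$ in turn. A voter *reaches* level $i$ if her first $i-1$ symbols lie in $H_1,\dots,H_{i-1}$. The *weight* $w_x$ of a symbol $x$ of level $i$ is the fraction of $Q$ that reaches level $i$ and has the symbol $x$.

List the weights of level $i$ that are at least $\eta$ as $w_{(1)}\ge\dots\ge w_{(g)}$, and put $V_j=w_{(j)}+\dots+w_{(g)}$. Let $H_i$ consist of the symbols in the longest initial segment of this list throughout which $w_{(j)}\ge\alpha V_j$.

Let $H=\bigcup_iH_i$. A voter *exits* at her first symbol outside $H$, if she has one. For $x\notin H$, the weight $w_x$ is thus the fraction of $Q$ that exits at $x$. Let $w_\infty$ be the fraction that never exits. Let $U_0$ be the set of symbols $x\notin H$ with $w_x\ge\eta$, so that $|U_0|\le k^3$. We write $w(U)$ for the total weight of a set $U$ of symbols.

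**Lemma 6.** *We have $|H_i|\le h$ for all $i$, and $w_\infty\le\eta$. Moreover, $w_x\le\max(\eta,\alpha w(U_0))$ for every $x\notin H$.*

*Proof.* If $|H_i|=j\ge1$, then $\eta\le V_j\le(1-\alpha)^{j-1}$. Hence $j\le1+\alpha^{-1}\ln(1/\eta)\le h$.

If $x\in U_0$ has level $i$ and $|H_i|=j$, then $w_x\le w_{(j+1)}<\alpha V_{j+1}\le\alpha w(U_0)$. All other symbols outside $H$ have weight less than $\eta$.

Finally, suppose that $s\ge1$ voters never exit. At each level they use at most $h$ symbols, so at least $s^2/h-s$ ordered pairs of distinct voters among them share a symbol. Summing over the levels gives
$$L\Big(\frac{s^2}h-s\Big)\le s(s-1)\frac L{2h}.$$
Hence $s<2h$, and $w_\infty\le2h/|Q|\le\eta$. □

Next we set aside a few more symbols, so that the remaining ones behave like independent rolls. Given a set $X$ of symbols, the *class* of an alternative $a$ is the set of alternatives with the same value of $f_X$. Its *cell* is the set of alternatives with the same class and the same type. For distinct $x,x'\notin X$, let $\tau_{xx'}(a)$ be the total variation distance between the distribution of $(f_x,f_{x'})$ on the cell of $a$ and the uniform distribution on $[k]^2$.

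**Lemma 7.** *There is a set $X\supseteq H\cup U_0$ with $|X|\le T$ such that $\sum_{a\in C}\tau_{xx'}(a)\le\eta N$ for all distinct $x,x'\notin X$.*

*Proof.* Start with $X=H\cup U_0$, which has at most $(h+1)L$ elements. As long as there are distinct $x,x'\notin X$ with $\Delta(X\cup\{x,x'\})>\Delta(X)+\eta^2$, add them to $X$. After $L$ additions we would have $|X|\le T$ and $\Delta(X)>\eta^2L$, contrary to Lemma 5(b). So the process stops earlier.

At that point, the chain rule gives
$$2\ln k-\operatorname{Ent}(f_x,f_{x'}\mid t,f_X)\le\eta^2$$
for all distinct $x,x'\notin X$. The left side is the average, over $a$, of the Kullback–Leibler divergence from uniform of the distribution of $(f_x,f_{x'})$ on the cell of $a$. Pinsker's inequality and concavity of the square root give the claim. □

Fix this set $X$, and put $U=X\setminus H$. Call the symbols outside $X$ *light*; each of them has weight less than $\eta$. Let $\lambda_i$ be the total weight of the light symbols of level $i$, and put
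$$u=w(U),\qquad \lambda=\sum_i\lambda_i,\qquad S=u+\lambda/k.$$
Since $u+\lambda=1-w_\infty\ge1/2$, we have $S\ge1/(2k)$.

For $a\in C$ and $e=(i,j)\in I$, let $\pi_e(a)$ be the total weight of the symbols $x\in U$ of level $i$ with $f_x(a)=j$. Define
$$\omega_e(a)=\pi_e(a)+\frac{\lambda_i}{k^2},\qquad Z(a)=\{(i,f_x(a)): i\in[L],\ x\in H_i\}.$$
These depend only on the class of $a$, and $\sum_{e\in I}\omega_e(a)=S$. Also $Z(a)\ne I$, because $h<k$. Call a class *balanced* if
$$\sum_{e\in Z}\omega_e\le\frac S{20}\qquad\text{and}\qquad\sum_{e\in I}\omega_e^2\le\frac{S^2}{300}.$$

**Lemma 8.** *At least $N/2$ alternatives lie in balanced classes.*

*Proof.* Take $a$ uniform in $C$. By Lemma 5(a) and the bound $|H_i|\le h$,
$$\mathbb E\sum_{e\in Z}\omega_e\le\frac{2hu}k+\frac{h\lambda}{k^2}\le\frac{2hS}k.$$

By Lemma 6 and (1), every $x\in U$ has $w_x\le\max(\eta,\alpha u)\le\alpha S$. Using Lemma 5(a) again,
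$$\mathbb E\sum_e\pi_e^2\le\sum_{x\in U}w_x^2+\frac{2u^2}k\le\Big(\alpha+\frac2k\Big)S^2.$$
Moreover, $\sum_{(i,j)\in I}(\lambda_i/k^2)^2\le\lambda^2/k^3\le S^2/k$. Hence $\mathbb E\sum_e\omega_e^2\le2(\alpha+3/k)S^2$.

By Markov's inequality and (1), each of the two conditions fails with probability at most $1/4$. □

We now describe the triples among which a cycle will be found. In a balanced class, call a vector $z\in\mathbb Z_3^{I\setminus Z}$ *spread* if
$$\sum_{e:\,z_e=r}\omega_e\le\frac{2S}5\qquad\text{for every }r\in\mathbb Z_3 .$$
Three alternatives $a_0,a_1,a_2$ of this class form a *rotating triple* if both of the following hold.

1. For $e\in Z$, the three strings $t_e(a_s)$ are equal.
2. There are a position $p\in[d]$ and a spread vector $z$ such that, for every $e\notin Z$, the three strings $t_e(a_s)$ agree before position $p$, and the $p$-th digit of $t_e(a_s)$ is $z_e+s$ modulo 3.

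Whether a triple is rotating depends only on the cells of its members.

**Lemma 9.** *There is a family $\mathcal F$ of at least $N/12$ pairwise disjoint rotating triples.*

*Proof.* Consider a balanced class, and take $z$ uniform in $\Sigma=\mathbb Z_3^{I\setminus Z}$. For each $r$, the sum in the definition of a spread vector has mean at most $S/3$ and variance at most $\frac29\cdot\frac{S^2}{300}$. By Chebyshev's inequality, it exceeds $2S/5$ with probability at most $1/6$. So at least half of the vectors are spread.

Let $\mathbf 1$ be the all-one vector. The sets $\{z,z+\mathbf 1,z+2\cdot\mathbf 1\}$ partition $\Sigma$, and each consists entirely of spread vectors or contains none. Let $\mathcal G$ be the family of those that consist of spread vectors. A subset of $\Sigma$ containing no member of $\mathcal G$ has at most $\frac56|\Sigma|$ elements.

Take a maximal family $\mathcal F$ of disjoint rotating triples, and consider the types of the uncovered alternatives in this class. Once $(t_e)_{e\in Z}$ is fixed, the rest of a type is a word of length $d$ over $\Sigma$. By Lemma 3 and maximality, at most a fraction $(5/6)^d$ of these words occur. Since all types are used equally often, the class has at most $(5/6)^dN$ uncovered alternatives.

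There are at most $k^T$ classes, and $k^T(5/6)^d\le k^Te^{-d/6}\le e^{-2}<1/4$. By Lemma 8, the family $\mathcal F$ covers at least $N/4$ alternatives. □

*Proof of Proposition 5.* For alternatives $a,b$, put $g_e(a,b)=1$ if $t_e(a)<t_e(b)$, and $g_e(a,b)=-1$ otherwise. Similarly, put $\varepsilon_x(a,b)=1$ if $\ell_x(a)<\ell_x(b)$, and $\varepsilon_x(a,b)=-1$ otherwise.

Let $(a_0,a_1,a_2)$ be a rotating triple and let $s\in\mathbb Z_3$. For $e\notin Z$, we have $g_e(a_s,a_{s+1})=-1$ exactly when $z_e+s\equiv2$. Therefore
$$\sum_{e\in I}\omega_e\,g_e(a_s,a_{s+1})\ \ge\ S-2\cdot\frac S{20}-2\cdot\frac{2S}5\ =\ \frac S{10}. \tag{2}$$

The three alternatives lie in one class and have the same strings on $Z$, so they have the same label at every symbol of $H$. A voter who exits at $x$ consequently prefers $a_s$ to $a_{s+1}$ whenever $\varepsilon_x(a_s,a_{s+1})=1$. This gives
$$\operatorname{mg}_Q(a_s,a_{s+1})\ \ge\ \sum_{x\notin H}w_x\,\varepsilon_x(a_s,a_{s+1})-w_\infty . \tag{3}$$

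If $x\in U$ has level $i$, then $f_x$ takes a common value $j$ on the triple, and $\varepsilon_x(a_s,a_{s+1})=g_{(i,j)}(a_s,a_{s+1})$. If $x$ is light and has level $i$, define
$$\xi_x^s=\varepsilon_x(a_s,a_{s+1})-\frac1{k^2}\sum_{j\in[k]}g_{(i,j)}(a_s,a_{s+1}).$$
Put $\Xi_s=\sum_{x\text{ light}}w_x\xi^s_x$. The sum in (3) equals the left side of (2) plus $\Xi_s$. Hence
$$\operatorname{mg}_Q(a_s,a_{s+1})\ \ge\ \frac1{20k}-\eta+\Xi_s . \tag{4}$$
It remains to find a rotating triple for which all three terms $\Xi_s$ are small.

Choose a triple uniformly from $\mathcal F$, and replace each member, independently, by a uniformly random member of its cell. The result $(a_0,a_1,a_2)$ is again a rotating triple.

Condition on the three cells, which fixes the three types. Then $\xi_x^s$ is a function of the pair $(f_x(a_s),f_x(a_{s+1}))$, with absolute value at most 2. This function has mean zero on $[k]^2$. Indeed, the pairs $(j,j')$ and $(j',j)$ with $j\neq j'$ contribute opposite values of $\varepsilon_x$, while the pair $(j,j)$ contributes $g_{(i,j)}$.

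Let $x\ne x'$ be light. If $(f_x,f_{x'})$ were uniform on both of the relevant cells, then $\xi_x^s$ and $\xi_{x'}^s$ would be independent, and their product would have mean zero. Since this product lies in $[-4,4]$,
$$\big|\mathbb E[\xi_x^s\xi_{x'}^s\mid\text{cells}]\big|\le8\big(\tau_{xx'}(a_s)+\tau_{xx'}(a_{s+1})\big).$$
The triples of $\mathcal F$ are disjoint, and $\tau_{xx'}$ is constant on cells. So Lemmas 7 and 9 give
$$\sum_s\mathbb E\,\tau_{xx'}(a_s)\le\frac{\eta N}{|\mathcal F|}\le12\eta .$$
It follows that $\sum_s\mathbb E[\xi_x^s\xi_{x'}^s]\le192\eta$.

The light weights have sum at most 1, and their squares have sum at most $\eta$. Therefore
$$\mathbb E\sum_s\Xi_s^2\le192\eta+12\eta<225\eta .$$
Some rotating triple thus has $|\Xi_s|\le15\sqrt\eta$ for all three values of $s$. By (4) and (1), its three margins are at least $1/(40k)=\gamma$. □

### 4.4 All subprofiles

*Proof of Proposition 4.* Split the alternatives into a set $C_1$ of size $\lfloor q/2\rfloor$ and its complement $C_2$. Put $c=c_1/3$. For large $q$, we can take
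$$n=\big\lceil\exp(cq\sqrt{\ln q})\big\rceil$$
voters from the profile that Proposition 5 provides on $C_1$. Below $C_1$, let each of them rank $C_2$ uniformly at random, independently of the others.

Every subprofile with at least $s_0$ voters has a majority cycle in $C_1$. The number of smaller subprofiles is at most $(n+1)^{s_0}=\exp(O(q\sqrt{\ln q}))$. By Lemma 4, each of these that has at least three voters lacks a majority cycle in $C_2$ with probability $\exp(-\Omega(q\ln q))$. With positive probability, all of them have one. □

Corollary 1 follows from Propositions 3 and 4, since this profile has $\kappa(P)=2$.

## 5 Unanimity

A rule is *strongly unanimous* if every judgment accepted by all voters belongs to every outcome. The Young rule has this property [6], whereas sequential majority voting may violate it [8]. The Young share gives a quantitative form of the property.

**Proposition 6.** *If fewer than $y(\mathcal A)|P|/2$ voters reject $\varphi$, then $\varphi$ belongs to every judgment set in $\mathrm Y(P)$.*

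*Proof.* A largest majority-consistent subprofile has at least $y(\mathcal A)|P|$ voters, so a strict majority of it accepts $\varphi$. □

Under the constraint $W$, Example 1 shows that a judgment is safe when less than a fraction $1/q$ of the voters reject it. Under transitivity, no exponentially small threshold suffices.

**Proposition 7.** *There is $c'>0$ such that, for every sufficiently large $q$, some profile $P$ for $\mathcal A_q^{Tr}$ has at least $\exp(c'q\sqrt{\ln q})$ voters and the following property. There is an alternative $b$ that all but four voters rank last, and that every ranking in $\mathrm Y(P)$ ranks first.*

*Proof.* On the $q-1$ alternatives other than $b$, repeat the random construction of Section 4.4. Call its $n$ voters *ordinary*, and let them rank $b$ last.

Add four *dissenters* who rank $b$ first. They form two pairs, and the members of a pair rank the other alternatives in opposite orders. For one member of each pair, choose the ranking of $C_2$ uniformly and independently of everything else.

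Call a subprofile *reduced* if it contains at most one member of each pair. Its rankings of $C_2$ are then independent and uniform. Put $s_1=\max(s_0,\lceil3/\gamma\rceil)$. By the union bound of Section 4.4, we can fix the random choices so that every reduced subprofile with between 3 and $s_1+2$ voters has a majority cycle in $C_2$.

Let $Q$ be majority-consistent, and obtain $Q'$ from it by deleting every complete pair of dissenters. This does not change the differences $n_Q(a,a')-n_Q(a',a)$ for $a,a'\ne b$.

Suppose that $Q'$ had at least $s_1$ ordinary voters. By Proposition 5, these would give a cycle in $C_1$ whose three differences are at least $\gamma s_1\ge3$. The at most two dissenters in $Q'$ could not destroy this cycle. So $Q'$ has fewer than $s_1$ ordinary voters, and the choice of the rankings of $C_2$ forces $|Q'|\le2$.

Hence $|Q|\le6$, with equality only if $Q$ consists of the four dissenters and two ordinary voters. Every such subprofile is majority-consistent: $b$ beats each other alternative by four votes to two, and the remaining majority relation is that of the two ordinary voters. Thus $\kappa(P)=6$, and $b$ is first in every outcome. We may take $c'=c/2$. □

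The median and ranked agenda rules behave differently. Their outcomes agree with the majority on a maximal set of issues [6]. They therefore rank last any alternative that a strict majority ranks last, since otherwise moving it down one place would enlarge that set.

## 6 Summary

We have bounded the share of the voters that the Young rule is guaranteed to keep. Table 1 lists the results.

| Agenda | Lower bound on $y$ | Upper bound on $y$ |
|---|---|---|
| Winner among $q$ alternatives | $2/q$ | $2/q$ |
| Equivalence relations on $q$ objects | $2^{1-q}$ | $(8/9)^{\lfloor q/3\rfloor/2}$ |
| Worst agenda with $m$ issues | $2^{-\lceil m/2\rceil-1}$ | $(8/9)^{\lfloor m/3\rfloor/2}$ |
| Rankings of $q$ alternatives, $q$ large | $(q\cdot q!)^{-1/2}$ | $2\exp(-cq\sqrt{\ln q})$ |

*Table 1: Bounds on the Young share.*

The choice between the constraints $W$ and $Tr$ thus has a large effect on the Young rule. Under the first it keeps a polynomial share of the voters. Under the second it may keep only two out of superexponentially many. The latter result is asymptotic, and its constants are too small to say anything about elections of practical size.

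We have not determined where $\ln(1/y(\mathcal A_q^{Tr}))$ lies between the orders $q\sqrt{\ln q}$ and $q\ln q$. In particular, we do not know whether every profile of rankings has a majority-consistent subprofile containing a share $(q!)^{-o(1)}$ of its voters.
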